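# On series-parallel networks and their uncontrollable modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many uncontrollable modes must appear in the driving-point behavior of a series-parallel network of resistors, inductors and capacitors with a given impedance, and where these modes can lie. No bound is placed on the number of elements. The Bott-Duffin procedure realizes any non-zero positive-real function of degree $n$ with at most $\lfloor n/2\rfloor$ such modes. We prove that, for a non-empty open set of these functions, no series-parallel network has fewer. A biquadratic minimum function needs one mode, and if there is only one then it is the Bott-Duffin mode. Finally, any strictly positive-real function has a series-parallel realization with prescribed negative real modes $-k_1,\dots,-k_m$ whenever $\sum k_l/(1+k_l^2)$ is large enough, and for some such functions this sum cannot be small.

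## 1 Introduction

The subject of this paper is the lack of controllability in series-parallel networks. The driving-point current and voltage of a one-port network obey an equation $p(\frac{d}{dt})i=q(\frac{d}{dt})v$. Classical synthesis prescribes only the impedance $p/q$, and disregards the common roots of $p$ and $q$. These roots are the *uncontrollable modes*: transients that can be observed at the port but cannot be excited from it.

When transformers are available, these modes are fully understood. Hughes (2019) proved that the driving-point behaviors of networks of resistors, inductors, capacitors and transformers are precisely the passive and reciprocal ones. Thus a positive-real impedance that is not lossless can be realized with any stable uncontrollable modes, or with none. The motivating example in that paper, however, contains no transformer. It is a series-parallel (Bott-Duffin) network with the behavior

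$$(\tfrac{d}{dt}+1)(\tfrac{d^2}{dt^2}+\tfrac{d}{dt}+1)\,i=(\tfrac{d}{dt}+1)(\tfrac{d^2}{dt^2}+\tfrac{d}{dt}+4)\,v. \tag{1.1}$$

Could another series-parallel network, however large, move the mode at $-1$ or remove it? How many such modes does an impedance of degree $n$ require? These questions apply equally to networks of springs, dampers and inerters (Smith, 2002).

Our aim is to answer them. Section 2 fixes notation, and Section 3 recalls the classical theory and related work. The results are stated in Sections 4 and 6 and proved in Sections 5 and 7, with supporting lemmas in two appendices. Section 8 contains examples.

Section 4 presents the *necessary mode theorem*, in two parts. Part 1 (Theorem 4) shows that the worst-case number of uncontrollable modes in series-parallel synthesis of degree $n$ is exactly $\lfloor n/2\rfloor$. By this measure the Bott-Duffin procedure is worst-case optimal in every degree. Part 2 (Theorem 5) determines all series-parallel behaviors of order at most three whose impedance is a biquadratic minimum function. In particular, the factor $\frac{d}{dt}+1$ in (1.1) can be neither cancelled nor exchanged for another first order factor.

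Section 6 presents the *prescribed mode theorem*. Part 1 (Theorem 9) shows that, for a strictly positive-real impedance, a sufficient supply of stable real modes makes a passive behavior series-parallel, wherever those modes lie. Part 2 (Theorem 10) shows that the supply is correctly measured by a Blaschke-type sum.

## 2 Notation and Preliminaries

Polynomials and rational functions have real coefficients, and $j=\sqrt{-1}$. A polynomial is *Hurwitz* if it has no roots in the closed right half-plane. The *degree* of $p/q$, with $p,q$ coprime, is $\max(\deg p,\deg q)$. For symmetric matrices, $X\ge Y$ means that $X-Y$ is non-negative definite. We write

$$E[p,q](\omega):=\operatorname{Re}\big(p(j\omega)q(-j\omega)\big),$$

which is a polynomial in $\omega^2$.

A rational function $Z$ is *positive-real* if it is analytic with $\operatorname{Re}Z\ge0$ in the open right half-plane. In this case $E[p,q]\ge 0$ whenever $p/q=Z$. We call $Z$ *strictly positive-real* if it is analytic with $\operatorname{Re}Z>0$ in the closed right half-plane and at infinity. The strictly positive-real functions of degree $n$ form an open set in the space of their $2n+1$ coefficients, the denominator being monic.

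A *minimum function* is a positive-real function with no poles or zeros on $j\mathbb R\cup\{\infty\}$ such that $\operatorname{Re}Z(j\omega_0)=0$ for some $\omega_0>0$, called a minimum frequency. It is *biquadratic* if its degree is two.

A *series-parallel network* is a resistor, inductor or capacitor of positive value, or a series or parallel connection of two series-parallel networks, called its *parts*. We fix one such recursive description of each network, and call the networks occurring in it *subnetworks*.

A network *has the pair* $(p,q)$ if its smooth driving-point trajectories are precisely the smooth solutions of $p(\frac{d}{dt})i=q(\frac{d}{dt})v$. The same equation then describes the locally integrable trajectories (Hughes, 2019, Appendix A). The pair is unique up to a constant factor, and we call it *series-parallel* if it belongs to a series-parallel network. Its *order* is $\max(\deg p,\deg q)$. Its *uncontrollable modes* are the roots of $\gcd(p,q)$, with multiplicity, so their number is the order less the degree of the impedance. Internal modes that cannot be observed at the port are not counted.

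**Lemma 1.** *A resistor, an inductor and a capacitor have the pairs $(R,1)$, $(Ls,1)$ and $(1,Cs)$. Let two series-parallel networks have the pairs $(p_1,q_1)$ and $(p_2,q_2)$. The following hold.*

1. *Their series connection has the pair given by $q=\operatorname{lcm}(q_1,q_2)$ and $p=q\,(p_1/q_1+p_2/q_2)$.*
2. *Their parallel connection has the pair given by $p=\operatorname{lcm}(p_1,p_2)$ and $q=p\,(q_1/p_1+q_2/p_2)$.*
3. *In both cases, the order is at most the sum of the two orders.*
4. *If $(p,q)$ is series-parallel, then so are its dual $(q,p)$ and the pair $(hp(Ts),q(Ts))$, for all $h,T>0$.*

**Proof.** For condition 1, fix a smooth $i$ and choose $z$ with $q(\frac{d}{dt})z=i$. The possible voltages across the $l$th network form the set $(qp_l/q_l)(\frac{d}{dt})z+\ker q_l(\frac{d}{dt})$. The sum of these two sets is $p(\frac{d}{dt})z+\ker q(\frac{d}{dt})$, which is the set of solutions $v$ to $q(\frac{d}{dt})v=p(\frac{d}{dt})i$. Condition 2 is analogous. In the series case $q$ divides $q_1q_2$ and $p$ divides $p_1q_2+p_2q_1$, and the parallel case is similar, which gives condition 3. Condition 4 follows from conditions 1 and 2 by induction. ∎

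If $(p,q)$ is series-parallel, then $p/q$ is positive-real and $\gcd(p,q)$ is Hurwitz (Hughes and Smith, 2017; Hughes, 2019). We may therefore take $p$ and $q$ to be positive on $(0,\infty)$. Then $p+q$ is Hurwitz, and its degree is the order.

**Lemma 2.** *Let the series-parallel network $N$ have the pair $(p,q)$. Its subnetworks $M$ can be given polynomial labels $(P_M,Q_M)$, with $(P_N,Q_N)=(p,q)$, such that the following hold.*

1. *$P_M/Q_M$ is the impedance of $M$.*
2. *If $M$ is the series connection of $M'$ and $M''$, then $Q_{M'}=Q_{M''}=Q_M$ and $P_{M'}+P_{M''}=P_M$. For a parallel connection, the same holds with $P$ and $Q$ interchanged.*
3. *$P_M$ and $Q_M$ are positive on $(0,\infty)$, and their degrees do not exceed the order of $N$.*

**Proof.** Conditions 1 and 2 define the labels recursively as rational functions. By Lemma 1, if the label of $M$ is a polynomial multiple of the pair of $M$, then the same is true of its parts. Hence all labels are polynomials. Since impedances are positive on $(0,\infty)$, we have $0<P_M\le p$ and $0<Q_M\le q$ there, and condition 3 follows. ∎

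## 3 Series-parallel realizations of positive-real functions

Every non-zero positive-real function is the impedance of a series-parallel network. This rests on the following classical facts.

**Lemma 3.** *Let $Z$ be positive-real with degree $n\ge1$.*

1. *If $Z$ has a pole at $\infty$, at $0$, or at $\pm j\omega$ with $\omega>0$, then $Z=Z_1+Z_2$, where $Z_1$ is the impedance of an inductor, of a capacitor, or of both in parallel, respectively. Here $Z_2$ is positive-real (possibly zero) and carries the remaining poles, so its degree is $n-1$, $n-1$ or $n-2$.*
2. *If $Z$ has no poles or zeros on $j\mathbb R\cup\{\infty\}$, then there is a constant $r\ge0$ such that $Z-r$ is positive-real and either has a zero on $j\mathbb R\cup\{\infty\}$ or is a minimum function.*
3. *If $Z$ is a minimum function with minimum frequency $\omega_0$, then there is a $k>0$ such that, with $h=Z(k)$,*
$$\tilde Z:=\frac{kZ-hs}{kh-sZ} \tag{3.1}$$
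*is a non-zero positive-real function of degree at most $n$ with a pole or zero at $j\omega_0$.*

**Proof.** See Brune (1931) for conditions 1 and 2, and Richards (1947) and Bott and Duffin (1949) for condition 3. ∎

The impedance in (1.1) is a biquadratic minimum function with $\omega_0=\sqrt2$. It will be used throughout, so we let

$$p_0:=s^2+s+1,\qquad q_0:=s^2+s+4,\qquad g_0:=p_0+q_0,\qquad Z_0:=p_0/q_0 .$$

We end this section by placing our results in the literature. Çamlıbel et al. (2003) drew attention to the uncontrollability of the Bott-Duffin networks, and asked whether controllable behaviors can be realized without transformers. Hughes and Smith (2017) showed that the driving-point behavior of a transformerless network is stabilizable, and is controllable if only two kinds of element are present.

The closest result to ours is that of Hughes and Smith (2014). They proved that, among series-parallel realizations of a biquadratic minimum function, the Bott-Duffin networks have the fewest energy storage elements. Hughes (2017) treated the same functions without the series-parallel restriction, and Hughes (2018b) treated minimal series-parallel realizations of degree three. All of these results count elements. Each uncontrollable mode costs one inductor and one capacitor (Hughes, 2018a), but surplus elements need not produce such modes (see Section 8). So those results give no lower bound on the number of modes, and our arguments must cover networks of every size.

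In the other direction, common factors are a classical aid to synthesis, notably in the method of Miyata (1955). There, the factor is chosen to suit the impedance. In Section 6 it is prescribed, and the behavior is realized exactly.

## 4 Necessary modes

Our first theorem gives the number of uncontrollable modes that series-parallel synthesis requires.

**Theorem 4 (Necessary mode theorem, part 1).** *Let $n\ge0$ and $m:=\lfloor n/2\rfloor$. The following hold.*

1. *Every non-zero positive-real function of degree $n$ is the impedance of a series-parallel network with at most $m$ uncontrollable modes.*
2. *There is a non-empty open set of strictly positive-real functions of degree $n$ for which every series-parallel realization has at least $m$ uncontrollable modes. For $n\geq 2$ and every sufficiently large $T$, this set can be taken to be a neighbourhood of*
$$H_T(s):=T^{-1/3}+\Big(\frac{s+2}{s+1}\Big)^{n-2m}\prod_{l=1}^{m}Z_0(s/T^l). \tag{4.1}$$

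For a biquadratic minimum function, we can also locate the mode.

**Theorem 5 (Necessary mode theorem, part 2).** *Let $Z=\hat p/\hat q$, with $\hat p,\hat q$ coprime, be a biquadratic minimum function with minimum frequency $\omega_0$. Let $k_Z$ be a constant as in condition 3 of Lemma 3. Then $(\hat p,\hat q)$ is not series-parallel. For $k\in\mathbb R$, the following are equivalent.*

1. *$((s+k)\hat p,(s+k)\hat q)$ is series-parallel.*
2. *$k>0$, and $(k+j\omega_0)\hat q(j\omega_0)$ is real or purely imaginary.*
3. *$k=k_Z$.*

**Remark 6.** Condition 1 of Theorem 4 comes from following the behavior through the Bott-Duffin procedure. Each step duplicates a subnetwork, but the two copies share their modes. The substance of the theorem is condition 2. As this holds on an open set, the modes cannot be avoided by a small change in the impedance.

## 5 Proof of the necessary mode theorem

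We first record the effect of one Bott-Duffin step on a behavior.

**Lemma 7.** *Let $(\tilde p,\tilde q)$ be series-parallel with $\tilde q(0)\ne0$, and let $h,k>0$. Then $(h(k\tilde p+s\tilde q),\,k\tilde q+s\tilde p)$ is series-parallel.*

**Proof.** We use Lemma 1. The parallel connection of $(h\tilde p,\tilde q)$ and the capacitor $(hk,s)$ has the pair $(hk\tilde p,\,k\tilde q+s\tilde p)$. Since $\tilde q(0)\neq0$, the parallel connection of $(h\tilde q,\tilde p)$ and the inductor $(hs,k)$ has the pair $(hs\tilde q,\,k\tilde q+s\tilde p)$. Now connect these two networks in series. ∎

The next lemma is the key to the lower bound. For a Hurwitz polynomial $f$, let

$$\theta[f](s):=\frac{f(-s)}{f(s)},\qquad \beta(f):=\sum_{f(\lambda)=0}\frac{|\operatorname{Re}\lambda|}{1+|\lambda|^2}, \tag{5.1}$$

where roots are counted with multiplicity. For a positive-real $Z$, let $g_Z$ be the sum of its numerator and denominator in lowest terms. With $\Omega:=\{1,2,3\}$, we measure how much $Z$ differs from $Z_0$ by

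$$\rho(Z):=\max_{s,\sigma\in\Omega}\Big(|Z(s)-Z_0(s)|+\big|\theta[g_Z](s)\,\theta[g_Z](\sigma)-\theta[g_0](s)\,\theta[g_0](\sigma)\big|\Big).$$

**Lemma 8.** *There is an $\eta>0$ such that $\rho(p/q)+\beta(\gcd(p,q))\ge\eta$ for every series-parallel pair $(p,q)$, of any order.*

**Proof.** Let $N$ be a series-parallel network with the pair $(p,q)$, labelled as in Lemma 2. Let $Z:=p/q$, $f:=\gcd(p,q)$ and $g:=p+q$. For a subnetwork $M$, define

$$\Phi^M_R:=\sum R_eQ_e(s)Q_e(\sigma),\qquad \Phi^M_L:=\sum L_eQ_e(s)Q_e(\sigma),\qquad \Phi^M_C:=\sum C_eP_e(s)P_e(\sigma),$$

where the sums run over the resistors, inductors and capacitors $e$ of $M$, respectively. Then we have the following form of Tellegen's theorem:

$$P_M(s)Q_M(\sigma)=\Phi^M_R+s\,\Phi^M_L+\sigma\,\Phi^M_C. \tag{5.2}$$

Indeed, this holds for single elements, and both sides are additive over the parts of $M$.

We identify a $3\times3$ matrix with a function on $\Omega\times\Omega$, and with the polynomial of degree at most two in each variable that interpolates it. Multiply $\Phi^M_R,\Phi^M_L,\Phi^M_C$ by $g_0(s)g_0(\sigma)/(g(s)g(\sigma))$ and restrict them to $\Omega\times\Omega$. This gives a triple $G^M=(G^M_R,G^M_L,G^M_C)$ of non-negative definite matrices. For any triple $G$ of symmetric matrices, define the matrix

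$$\Lambda(G)(s,\sigma):=G_R(s,\sigma)+s\,G_L(s,\sigma)+\sigma\,G_C(s,\sigma)\qquad(s,\sigma\in\Omega).$$

By direct expansion, the triple

$$G^*:=\big((s^2+2)(\sigma^2+2),\ (s+2)(\sigma+2),\ (s-1)(\sigma-1)\big) \tag{5.3}$$

satisfies $\Lambda(G^*)=p_0(s)q_0(\sigma)$.

Suppose that the lemma is false, and take a sequence of networks along which $\rho(Z)\to0$ and $\beta(f)\to0$. We will show that a subsequence of the triples $G^N$ converges to $G^*$. This contradicts Lemma A.2.

First, $pg_0/g=g_0Z/(1+Z)\to p_0$ and $qg_0/g=g_0/(1+Z)\to q_0$ on $\Omega$. Thus $\Lambda(G^N)\to p_0(s)q_0(\sigma)$ by (5.2). The diagonal entries of $\Lambda(G^N)$ bound those of the three matrices in $G^N$. So, along a subsequence, $G^N$ converges to a non-negative definite triple $G$ with

$$G_R+sG_L+\sigma G_C=p_0(s)q_0(\sigma)\quad\text{on }\Omega\times\Omega. \tag{5.4}$$

Next, for $1\le s\le3$,

$$1\ge\theta[f](s)^2=\prod_{f(\lambda)=0}\Big(1-\frac{4s|\operatorname{Re}\lambda|}{|s-\lambda|^2}\Big)\ge1-12\beta(f).$$

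Hence $\theta[f]$ eventually has constant sign on $[1,3]$, and $\theta[f](s)\theta[f](\sigma)\to1$ on $\Omega\times\Omega$. Since $\theta[g]=\theta[f]\theta[g_Z]$, Lemma A.1 gives

$$G^N_L+G^N_C\ \le\ g_0(s)g_0(\sigma)\frac{1-\theta[g](s)\theta[g](\sigma)}{2(s+\sigma)}\ \longrightarrow\ \frac{g_0(s)g_0(\sigma)-g_0(-s)g_0(-\sigma)}{2(s+\sigma)}=4s\sigma+10 .$$

The ranges of $G_L$ and $G_C$ therefore lie in the span of the functions $1$ and $s$. In other words, $G_L$ and $G_C$ have degree at most one in each variable. Both sides of (5.4) then have degree at most two in each variable, so (5.4) is a polynomial identity.

Write $G_R=\sum_l y_l(s)y_l(\sigma)$ with $\deg y_l\le2$. Setting $s=j\omega$ and $\sigma=-j\omega$ in (5.4), and taking real parts, we obtain

$$\sum_l|y_l(j\omega)|^2=E[p_0,q_0](\omega)=(2-\omega^2)^2 .$$

So each $y_l$ is a multiple of $s^2+2$, and $G_R=G_R^*$. Now (5.4) determines $sG_L+\sigma G_C$, and by symmetry it also determines $\sigma G_L+sG_C$. Hence $G_L=G_L^*$ and $G_C=G_C^*$, as required. ∎

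**PROOF OF THEOREM 4.**

**Condition 1.** We show by induction on $n$ that a non-zero positive-real $Z$ of degree $n$ has a series-parallel realization of order at most $\lfloor3n/2\rfloor$. If $n=0$, then a resistor suffices.

Suppose first that $Z$ has a pole or zero on $j\mathbb R\cup\{\infty\}$. By duality we may assume it is a pole. Lemmas 1 and 3 then give a realization of order at most $\delta+\lfloor3(n-\delta)/2\rfloor$, where $\delta\in\{1,2\}$ is the degree of $Z_1$. This is at most $\lfloor3n/2\rfloor$, and it is at most $\lfloor3n/2\rfloor-1$ when the pole is finite and non-zero.

A series resistor does not increase the order. So, by condition 2 of Lemma 3, it remains to treat a minimum function $Z$. By the previous paragraph, $\tilde Z$ in (3.1) is the impedance of a series-parallel pair $(\tilde p,\tilde q)$ of order at most $\lfloor3n/2\rfloor-1$. Here $\tilde q(0)\ne0$, because $\tilde Z(0)=Z(0)/h$ is finite and $\gcd(\tilde p,\tilde q)$ is Hurwitz. The pair in Lemma 7 then has order at most $\lfloor3n/2\rfloor$, and its impedance is $h(k\tilde Z+s)/(k+s\tilde Z)=Z$.

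**Condition 2.** We may assume $n\ge2$. For $T>2$ there are no cancellations in the product in (4.1), so $H_T$ has degree $n$. Its poles are in the open left half-plane.

Give the factor $((s+2)/(s+1))^{n-2m}$ the index $l=0$. For any $\omega\ge0$, at most one index $l$ satisfies $T^{l-1/2}\le\omega<T^{l+1/2}$. At $s=j\omega$, the corresponding factor is bounded and has non-negative real part. Every other factor is within $O(T^{-1/2})$ of its value at $0$ or $\infty$, which is positive. Thus $\operatorname{Re}H_T(j\omega)\ge T^{-1/3}-O(T^{-1/2})$ uniformly in $\omega$, and $H_T$ is strictly positive-real for large $T$.

For a function $H$ and $1\le l\le m$, let $H^{[l]}(s):=4^{m-l}H(T^ls)$. Since $Z_0(0)=\frac14$ and $Z_0(\infty)=1$, we have $H_T^{[l]}(s)\to Z_0(s)$ as $T\to\infty$ for each real $s\ne0$. Also, the denominator $q$ of $H_T^{[l]}$ satisfies $\theta[q]\to(-1)^n\theta[q_0]$ on $\Omega$. For any strictly positive-real $Z$ with denominator $q$,

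$$\theta[g_Z](s)=\theta[q](s)\,\frac{1+Z(-s)}{1+Z(s)},$$

and it follows that $\rho(H_T^{[l]})\to0$.

Now fix $T$ so large that $mT^{-1/2}<\eta/2$ and $\rho(H_T^{[l]})<\eta/2$ for $l=1,\dots,m$. Every $H$ in some neighbourhood of $H_T$ is strictly positive-real of degree $n$, and also satisfies $\rho(H^{[l]})<\eta/2$ for all $l$.

Suppose that such an $H$ has a series-parallel realization with fewer than $m$ uncontrollable modes. Then, for some $l\in\{1,\dots,m\}$, no mode has its modulus in $[T^{l-1/2},T^{l+1/2})$. By condition 4 of Lemma 1, $H^{[l]}$ has a series-parallel realization whose modes are the original ones divided by $T^l$. Each of these contributes at most $T^{-1/2}$ to $\beta$, so $\beta<\eta/2$. This contradicts Lemma 8. ∎

**PROOF OF THEOREM 5.** By frequency scaling, we may assume that $\omega_0=1$. We take $\hat p$ and $\hat q$ to have positive coefficients.

**3 ⇒ 1.** Let $k=k_Z$ and $h=Z(k)$. Then $\tilde p:=(k\hat p-hs\hat q)/(k-s)$ and $\tilde q:=(kh\hat q-s\hat p)/(k-s)$ are quadratics with ratio $\tilde Z$. Since $\tilde Z$ has poles or zeros at $\pm j$, they are coprime. By the proof of Theorem 4, $\tilde Z$ has a series-parallel realization of order two, so $(\tilde p,\tilde q)$ is series-parallel. Lemma 7 now gives the pair $(h(s+k)\hat p,\,h(s+k)\hat q)$.

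**1 ⇒ 2.** Let $N$ realize $(p,q):=((s+k)\hat p,(s+k)\hat q)$. Then $k>0$, and $p,q$ are Hurwitz cubics. Suppose that $q(j)$ is neither real nor imaginary. We will construct an infinite descending chain of subnetworks, which is impossible. As in Hughes and Smith (2014), the starting point is that no subnetwork dissipates at the minimum frequency.

Since $p(j)/q(j)$ is imaginary and non-zero, there is a real $\tau\ne0$ such that $q(j)$ is a real multiple of $1+j\tau$ and $p(j)$ is a real multiple of $j-\tau$. Passing to the dual network replaces $\tau$ by $-1/\tau$, so we may assume $\tau>0$.

Polynomials of degree at most three with $P(j)=\nu(j-\tau)$ and $Q(j)=\mu(1+j\tau)$, where $\mu,\nu\in\mathbb R$, have the form

$$\begin{aligned}P&=a_0+(a_3+\nu)s+(a_0+\tau\nu)s^2+a_3s^3,\\ Q&=b_0+(b_3+\tau\mu)s+(b_0-\mu)s^2+b_3s^3.\end{aligned} \tag{5.5}$$

With $x=\omega^2$, they satisfy

$$E[P,Q]=(1-x)^2(a_0b_0+a_3b_3x)+x(1-x)\big(\mu(a_0+\tau a_3)-\nu(\tau b_0-b_3)+\tau\mu\nu\big).$$

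If $P/Q$ is positive-real, then this cannot change sign at $x=1$, whence

$$\mu(a_0+\tau a_3)-\nu(\tau b_0-b_3)+\tau\mu\nu=0. \tag{5.6}$$

For $(P,Q)=(p,q)$ we have $\mu\nu\ne0$. So, by (5.6), there is a real $\alpha$ with

$$a_0+\tau a_3=\alpha\nu\qquad\text{and}\qquad\tau b_0-b_3=(\alpha+\tau)\mu. \tag{5.7}$$

The Hurwitz criterion for $q$ reads $0<(b_3+\tau\mu)(b_0-\mu)-b_0b_3=\alpha\mu^2$. Thus $\alpha>0$.

Keep $\tau$ and $\alpha$ fixed, and label $N$ as in Lemma 2. Call a subnetwork *marked* if its label has the form (5.5), satisfies (5.7), and has

$$\text{either}\quad \mu>0,\ a_0>0\qquad\text{or}\qquad\mu<0,\ a_3>0 .$$

The network $N$ is marked. By condition 3 of Lemma 2, we always have $a_0,a_3\ge0$. Hence (5.7) gives $\nu>0$ for each marked subnetwork.

No single element is marked. Indeed, the impedance of a marked subnetwork at $s=j$ is $j\nu/\mu$. A marked element with $\mu>0$ would be an inductor, and then $P=LsQ$ gives $a_0=0$. One with $\mu<0$ would be a capacitor, and then $Q=CsP$ gives $a_3=0$.

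It remains to show that every marked subnetwork has a marked part. The polynomials $E[\cdot,\cdot]$ of the labels of its two parts are non-negative, and their sum vanishes at $\omega=1$. So both vanish there. We use primes for the quantities belonging to a part.

*Case (i): series connection.* Both parts share $Q$, and $Q(j)\ne0$. So $P'(j)$ is a real multiple of $j-\tau$, and $P'$ has the form (5.5). By (5.6) and (5.7), $\mu(a_0'+\tau a_3'-\alpha\nu')=0$, so both parts satisfy (5.7). They have the same $\mu$ as the whole, while $a_0$ and $a_3$ are additive. Hence one part is marked.

*Case (ii): parallel connection.* Both parts share $P$, and $P(j)\ne0$ since $\nu>0$. So $Q'$ has the form (5.5). By (5.6) and (5.7), $\nu((\alpha+\tau)\mu'-\tau b_0'+b_3')=0$, so both parts satisfy (5.7). They have the same $a_0$ and $a_3$ as the whole, while $\mu$ is additive. Hence one part has $\mu'\mu>0$, and this part is marked.

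**2 ⇒ 3.** For $k>0$, the argument of $k+j$ is strictly decreasing and lies in $(0,\pi/2)$. So at most one $k$ satisfies condition 2. By the two preceding implications, $k_Z$ does.

Finally, suppose that $(\hat p,\hat q)$ is series-parallel, and multiply all the labels of a realization by $s+k$, for an arbitrary $k>0$. The new labels have degree at most three and retain the other properties in Lemma 2. The proof of 1 ⇒ 2 used nothing else about the labels. So every $k>0$ would satisfy condition 2, a contradiction. ∎

## 6 Prescribed modes

We now regard the modes as given, and ask whether the resulting behavior is series-parallel. Recall the sum $\beta$ from (5.1).

**Theorem 9 (Prescribed mode theorem, part 1).** *The following hold.*

1. *Let $Z=p/q$ be strictly positive-real, with $p,q$ coprime. There is a $K>0$, depending only on $Z$, such that $(fp,fq)$ is series-parallel for every Hurwitz polynomial $f$ whose real roots $-k_1,\dots,-k_m$ (with multiplicity) satisfy*
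$$\sum_{l=1}^m\frac{k_l}{1+k_l^2}\ge K .$$
2. *There are $\epsilon_0,\eta_0>0$ such that, if $0\le\epsilon\le\epsilon_0$ and $(f(p_0+\epsilon q_0),\,fq_0)$ is series-parallel, then $\beta(f)\ge\eta_0$.*

For real modes, the same sum appears in both conditions. This leads to an exact criterion.

**Theorem 10 (Prescribed mode theorem, part 2).** *Let $k_1,k_2,\ldots$ be positive numbers. The following are equivalent.*

1. *$\sum_l k_l/(1+k_l^2)=\infty$.*
2. *For every strictly positive-real $Z$ and every $l\ge1$, there is an $m\ge l$ and a series-parallel network with impedance $Z$ whose uncontrollable modes are exactly $-k_l,\dots,-k_m$.*

**Remark 11.** In condition 1 of Theorem 9, $f$ may have non-real roots, but they do not count towards $K$. We have not determined whether a large value of $\beta(f)$ suffices when it is due to non-real roots, nor whether strict positive-realness can be relaxed to admit minimum functions.

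## 7 Proof of the prescribed mode theorem

We spend one real mode at a time on the transformation (3.1), until the impedance is nearly constant, and then apply Lemma B.2. This iteration is a form of the Schur algorithm, whose convergence under a Blaschke-type condition is a familiar phenomenon (see Dewilde and Dym, 1981). We give a direct proof of the uniform estimate that is needed here.

**PROOF OF THEOREM 9.**

**Condition 1.** Let $n$ be the degree of $Z$. Then $E[p,q]$ is positive on $\mathbb R$ and has degree $2n$ in $\omega$. So $E[p,q]=|\phi(j\omega)|^2$ for a Hurwitz $\phi$ of degree $n$ with positive coefficients. Call $(a,b)$ *admissible* if $a$ and $b$ are Hurwitz of degree $n$ with positive coefficients, and $E[a,b]=|\phi(j\omega)|^2$. We may take $(p,q)$ to be admissible.

Given an admissible $(a,b)$ and $k>0$, let $h:=a(k)/b(k)$, $a':=a/\sqrt h$ and $b':=\sqrt h\,b$. Then $y:=(a'-b')/(k-s)$ is a polynomial. Let $\tilde a:=a'+sy$ and $\tilde b:=b'-sy$. Direct calculation gives

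$$k\tilde a+s\tilde b=(s+k)a',\qquad k\tilde b+s\tilde a=(s+k)b', \tag{7.1}$$

$$\tilde a+\tilde b=a'+b',\qquad\tilde a-\tilde b=(s+k)y,\qquad\tilde a\tilde b=ab-ksy^2. \tag{7.2}$$

We claim that $(\tilde a,\tilde b)$ is admissible. On the imaginary axis, $4E[\tilde a,\tilde b]=|\tilde a+\tilde b|^2-|\tilde a-\tilde b|^2$ and $|k+s|=|k-s|$. So $E[\tilde a,\tilde b]=E[a',b']=|\phi(j\omega)|^2$ by (7.2). Also, $a'/b'$ is strictly positive-real, so $\tilde a+\tilde b$ is Hurwitz of degree $n$. Thus $(\tilde a-\tilde b)/(\tilde a+\tilde b)$ has modulus less than one on $j\mathbb R\cup\{\infty\}$, and hence throughout the closed right half-plane. It follows that $\tilde a$ and $\tilde b$ are Hurwitz of degree $n$ and positive on $(0,\infty)$, which proves the claim.

By (7.1) and Lemma 7, for any Hurwitz $\psi$,

$$(\psi\tilde a,\psi\tilde b)\text{ is series-parallel}\ \Longrightarrow\ ((s+k)\psi a,(s+k)\psi b)\text{ is series-parallel}. \tag{7.3}$$

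Starting from $(p,q)$, apply this construction with $k=k_1,\dots,k_m$ in turn. This gives admissible pairs $(a_l,b_l)$ and polynomials $y_l$. Since $a_mb_m>0$ on $(0,\infty)$, the last identity in (7.2) shows that

$$\sum_{l=1}^m k_l\,y_l(s)^2\le p(s)q(s)/s\qquad(s>0).$$

Let $\|y\|^2:=\int_1^2y(s)^2ds$, which defines a norm on the polynomials. We have $a_l-b_l=(s+k_l)y_l$, and $(s+k_l)^2\le5(1+k_l^2)$ on $[1,2]$. Therefore

$$\sum_{l=1}^m\frac{k_l}{1+k_l^2}\,\|a_l-b_l\|^2\le5\int_1^2\frac{p(s)q(s)}{s}\,ds=:c ,$$

and so $\|a_l-b_l\|^2\le c/K$ for some $l$.

For an admissible $(a,b)$, the polynomial $\frac12(a+b)$ is the Hurwitz spectral factor, with positive coefficients, of $|\phi(j\omega)|^2+\frac14|(a-b)(j\omega)|^2$. By continuity of roots, it tends to $\phi$ as $a-b\to0$. So there is a $K$, depending only on $Z$, which ensures that $(a_l,b_l)$ lies in the neighbourhood of $(\phi,\phi)$ given by Lemma B.2.

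That lemma shows that $(\psi a_l,\psi b_l)$ is series-parallel for $\psi:=f/((s+k_1)\cdots(s+k_l))$. After $l$ applications of (7.3), we conclude that $(fp,fq)$ is series-parallel.

**Condition 2.** We have $\rho(Z_0+\epsilon)\to0$ as $\epsilon\to0$. So Lemma 8 gives the result with $\eta_0=\eta/2$. ∎

**PROOF OF THEOREM 10.** If the series diverges, then so does each of its tails, and condition 2 follows from condition 1 of Theorem 9. If it converges, then some tail has sum less than $\eta_0$. By condition 2 of Theorem 9, no modes drawn from that tail suffice for the strictly positive-real function $Z_0+\epsilon_0$. ∎

## 8 Examples

First, we return to (1.1). Here $(k+j\sqrt2)\,q_0(j\sqrt2)=2(k-1)+j\sqrt2(k+2)$, so Theorem 5 gives $k_{Z_0}=1$. With $k=1$ and $h=\frac12$, we find $\tilde Z=(s^2+2)/(2s^2+3s+4)$. This is realized by a resistor in parallel with a series connection of an inductor and a capacitor, and Lemma 7 then returns the pair $((s+1)p_0,(s+1)q_0)$. In contrast, $((s+2)p_0,(s+2)q_0)$ is passive and reciprocal, and so can be realized using transformers, but no series-parallel network has this behavior.

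Second, consider $Z_0+\epsilon_0$ with a single mode $-k$ repeated $m$ times. By Theorem 9, a series-parallel realization exists if $m\ge K(k+1/k)$, and does not exist if $m<\eta_0(k+1/k)$. So any negative real mode can be used, and the multiplicity required has exact order $k+1/k$.

Our last example shows that the series-parallel hypothesis cannot be dropped from Theorem 5 or Lemma 8. It is known that $Z_0$ can be realized with three energy storage elements (Hughes, 2017, Theorem 4). Consider the following bridge, with terminals $A,B$ and internal vertices $U,V$.

| Branches | Element | Voltage label $P_e$ | Current label $Q_e$ |
|---|---|---|---|
| $A\to U$ and $V\to B$ | $R=\frac12$ | $\frac12(s^2+2)$ | $s^2+2$ |
| $A\to V$ and $U\to B$ | $L=\frac12$ | $\frac12s(s+2)$ | $s+2$ |
| $U\to V$ | $C=1$ | $s-1$ | $s(s-1)$ |

These labels obey the element laws and Kirchhoff's laws, with port voltage $p_0$ and port current $q_0$. By Tellegen's theorem, every trajectory of the bridge satisfies

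$$p_0(\tfrac{d}{dt})i-q_0(\tfrac{d}{dt})v=\sum_e\big(P_e(\tfrac{d}{dt})i_e-Q_e(\tfrac{d}{dt})v_e\big)=0 .$$

Conversely, since $p_0$ and $q_0$ are coprime, each smooth solution of this equation has the form $i=q_0(\frac{d}{dt})z$, $v=p_0(\frac{d}{dt})z$. Applying the labels to $z$ extends it to a trajectory of the bridge. So the bridge has the controllable pair $(p_0,q_0)$, although it contains more energy storage elements than the degree of $Z_0$.

## 9 Conclusions

We have shown that series-parallel synthesis of degree $n$ requires exactly $\lfloor n/2\rfloor$ uncontrollable modes in the worst case, a number which the Bott-Duffin procedure attains. For a biquadratic minimum function, a single mode can lie in only one place. For strictly positive-real functions, stable real modes can be placed at will once their Blaschke-type sum is large enough. The constant $\eta$ was obtained by compactness, so we have no explicit value for $T$ in (4.1). Determining the least number of modes for each individual impedance remains to be done.

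## Appendix A. The necessary mode theorem, supplementary lemmas

We use the notation in the proof of Lemma 8. The first lemma bounds the stored energy by the energy of the incident wave, in the spirit of the required supply of Willems (1972).

**Lemma A.1.** *The polynomial*

$$W(s,\sigma):=\frac{g(s)g(\sigma)-g(-s)g(-\sigma)}{s+\sigma}-2(\Phi^N_L+\Phi^N_C)$$

*has a non-negative definite coefficient matrix. In particular, its restriction to $\Omega\times\Omega$ is non-negative definite.*

**Proof.** Let $n=\deg g$ be the order of $N$. By Lemma 2, $\deg Q_e<n$ for each inductor and $\deg P_e<n$ for each capacitor. So $W$ has degree less than $n$ in each variable. If $n=0$ then $W=0$. Otherwise, let $\hat W$ be its $n\times n$ coefficient matrix. Adding (5.2) to the same equation with $s$ and $\sigma$ interchanged, we find that

$$(s+\sigma)W=(p-q)(s)\,(p-q)(\sigma)+4\Phi_R^N-g(-s)g(-\sigma).$$

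Reduce this modulo $g(-s)$ and $g(-\sigma)$. With $A$ denoting the matrix of multiplication by $s$ modulo $g(-s)$, we obtain $A\hat W+\hat WA^T=Y$ for some $Y\ge0$. The eigenvalues of $A$ are in the open right half-plane, since $g$ is Hurwitz. Hence $\hat W=\int_0^\infty e^{-At}Ye^{-A^Tt}dt\ge0$. ∎

The second lemma is where the series-parallel structure is decisive. Series and parallel connections play the role that lamination plays in the theory of composites (Milton, 2002). The device of adding a large multiple of the squared distance to a subspace is borrowed from Šverák (1992).

**Lemma A.2.** *The triple $G^*$ in (5.3) is not a limit of triples $G^N$ of series-parallel networks $N$.*

**Proof.** Equip the triples of symmetric $3\times3$ matrices with the Frobenius norm, and let $\operatorname{tr}G$ be the sum of the three traces. Let

$$\mathcal F:=\{(\gamma_RG^*_R,\gamma_LG_L^*,\gamma_CG^*_C)\mid\gamma_R,\gamma_L,\gamma_C\in\mathbb R\},$$

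and let $\pi$ be the orthogonal projection onto $\mathcal F^\perp$. Let $\mathcal X$ be the set of non-negative definite triples of trace one. Labels are positive on $\Omega$, so $X^M:=G^M/\operatorname{tr}G^M\in\mathcal X$ for every subnetwork $M$. Let $X^*:=G^*/\operatorname{tr}G^*$. We will show the following.

(a) If $X\in\mathcal X$, then $\|\pi X\|^2\le2\operatorname{tr}(\pi X)$.

(b) There are $\delta,\kappa>0$ with the following property. Let $\|X-X^*\|<\delta$ and $\operatorname{rank}\Lambda(X)=1$. Let $\operatorname{tr}H=0$, and let the row space or the column space of $\Lambda(H)$ be contained in that of $\Lambda(X)$. Then $\|H\|^2\le\kappa\|\pi H\|^2$.

Assume these for the moment. Decrease $\delta$, if necessary, so that every triple within $\delta$ of $X^*$ has three non-zero components. Define

$$\Psi(X):=\|X-X^*\|^2+\kappa\big(2\operatorname{tr}(\pi X)-\|\pi X\|^2\big).$$

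Then $\Psi$ is continuous, $\Psi(X^*)=0$, and $\Psi(X)\ge\|X-X^*\|^2$ on $\mathcal X$ by (a).

Suppose that a subnetwork $M$ satisfies $\Psi(X^M)<\delta^2$. Then $\|X^M-X^*\|<\delta$, so $M$ is not a single element. Let $M'$ and $M''$ be its parts. Since $G^M=G^{M'}+G^{M''}$, we have $X^M=xX^{M'}+(1-x)X^{M''}$ for some $0<x<1$. By (5.2) and condition 2 of Lemma 2, statement (b) applies to $X=X^M$ and $H=X^{M'}-X^{M''}$. As $\Psi$ is quadratic,

$$x\Psi(X^{M'})+(1-x)\Psi(X^{M''})-\Psi(X^M)=x(1-x)\big(\|H\|^2-\kappa\|\pi H\|^2\big)\le0 .$$

So one of the parts also has $\Psi<\delta^2$. Repeating this gives an infinite descending chain of subnetworks, which is impossible. Hence $\Psi(X^N)\ge\delta^2$ for every series-parallel $N$, and the lemma follows.

To show (a), consider one component of $X$. The corresponding component of $G^*$ has rank one. In an orthonormal basis whose first vector spans its range, the component of $X$ has the form $\left[\begin{smallmatrix}x&y^T\\y&Y\end{smallmatrix}\right]$, and $\pi$ replaces $x$ by $0$. Non-negative definiteness gives $|y|^2\le x\operatorname{tr}Y$ and $\|Y\|\le\operatorname{tr}Y$. Since $x+\operatorname{tr}Y\le1$, we have $2|y|^2+\|Y\|^2\le2\operatorname{tr}Y$. Summing over the three components proves (a).

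If (b) fails, then there is a sequence of counterexamples with $X\to X^*$, $\|H\|=1$ and $\pi H\to0$. The row and column spaces of $\Lambda(X)$ converge to the lines spanned by $q_0$ and $p_0$. Passing to a subsequence, we obtain a non-zero $H\in\mathcal F$ with $\operatorname{tr}H=0$ such that

$$\Lambda(H)=\gamma_R(s^2+2)(\sigma^2+2)+\gamma_L\,s(s+2)(\sigma+2)+\gamma_C\,\sigma(s-1)(\sigma-1)$$

equals $y(s)q_0(\sigma)$ or $p_0(s)y(\sigma)$ on $\Omega\times\Omega$, for some $y$ of degree at most two. By the degree bounds, this equality is a polynomial identity.

In the first case, setting $s=1$ gives $\gamma_L=\gamma_R$, and setting $s=0$ gives $\gamma_C=\gamma_R$. In the second case, the same conclusions follow from $\sigma=0$ and $\sigma=-2$. So $H$ is a multiple of $G^*$, and $\operatorname{tr}H=0$ forces $H=0$. This contradiction proves (b). ∎

## Appendix B. The prescribed mode theorem, supplementary lemmas

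The first lemma is the ladder construction of Miyata (1955), with the behavior accounted for.

**Lemma B.1.** *Let $q$ be Hurwitz of degree $n$. Then $p\mapsto E[p,q]$ is a bijection from the polynomials of degree at most $n$ onto the polynomials of degree at most $n$ in $\omega^2$. If $\deg p\le n$ and $E[p,q]$ is non-zero with non-negative coefficients, then $(p,q)$ is series-parallel.*

**Proof.** If $E[p,q]=0$, then $p(s)q(-s)=-p(-s)q(s)$. So $q$ divides $p$, whence $p$ is a constant multiple of $q$, and this constant is zero. The map is thus injective, and it is bijective by a dimension count.

We may therefore split $p$ into terms, one for each monomial of $E[p,q]$. By condition 1 of Lemma 1, it suffices to treat the case $E[p,q]=c\,\omega^{2l}$ with $c>0$. Then $p/q$ is positive-real. Also, $p$ and $q$ are coprime, because a common root would be a root of $p(s)q(-s)+p(-s)q(s)=\pm2cs^{2l}$, whereas $q(0)\ne0$.

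We now show, by induction on the degree $d$ of $P/Q$, that a coprime pair $(P,Q)$ is series-parallel whenever $P/Q$ is positive-real and $E[P,Q]$ is a non-zero monomial. If $d=0$, then a resistor suffices. If $d\ge1$, then the coefficient of $\omega^0$ or of $\omega^{2d}$ in $E[P,Q]$ vanishes. These coefficients are $P(0)Q(0)$ and the product of the coefficients of $s^d$ in $P$ and $Q$. So, after passing to the dual if necessary, $P/Q$ has a pole at $\infty$ or at $0$.

Remove this pole as in Lemma 3. The remainder has degree $d-1$, denominator $Q$ or $Q/s$, and the same real part on the imaginary axis. So the inductive hypothesis applies to it. This gives a realization of $P/Q$ of order at most $d$, whose pair must be $(P,Q)$. ∎

**Lemma B.2.** *Let $\phi$ be Hurwitz of degree $n$. Among the pairs of polynomials of degree at most $n$, there is a neighbourhood $\mathcal U$ of $(\phi,\phi)$ such that $(\psi p,\psi q)$ is series-parallel for all $(p,q)\in\mathcal U$ and all Hurwitz $\psi$.*

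**Proof.** By Lemma B.1, there is a $w$ of degree at most $n$ with $E[w,\phi]=1+\omega^2+\dots+\omega^{2n}$. Fix $\epsilon>0$ so small that $\phi-\epsilon w$ is Hurwitz of degree $n$, and all $n+1$ coefficients of

$$E[\epsilon w,\phi-\epsilon w]=\epsilon E[w,\phi]-\epsilon^2|w(j\omega)|^2$$

are positive. Given $(p,q)$, let $r:=p-\epsilon w$. By continuity, for all $(p,q)$ in some neighbourhood $\mathcal U$ of $(\phi,\phi)$, the polynomials $q$ and $r$ are Hurwitz of degree $n$, and $E[\epsilon w,q]$ and $E[q-r,r]$ have positive coefficients. By Lemma B.1 and duality, $(\epsilon w,q)$ and $(r,q-r)$ are series-parallel.

Connecting $(r,q-r)$ in parallel with a unit resistor gives $(r,q)$. Connecting this in series with $(\epsilon w,q)$ gives $(p,q)$. This proves the case $\psi=1$.

As $\phi$ was arbitrary, it follows that $(\chi,\chi)$ is series-parallel for every Hurwitz $\chi$. For a general $\psi$, replace the unit resistor by a network with the pair $(\psi r,\psi r)$. By Lemma 1, the parallel connection now gives $(\psi r,\psi q)$, and the series connection gives $(\psi p,\psi q)$. ∎
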